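# Robust critical values and generic constraint qualification in multiobjective optimization under data uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the constraint qualification behind robust Karush–Kuhn–Tucker conditions holds for almost every right-hand side if the uncertainty sets have no geometric structure. Suppose the data are $C^\infty$ in the decision $x\in\mathbb R^n$, and all their $x$-derivatives are Lipschitz in a parameter ranging over a compact metric space of packing dimension $s$. We prove that the critical values of the worst-case function have Hausdorff dimension at most $(n+1)s/3$. The bound improves to $(n+1)s/4$ if the data are analytic in $x$ and the stationary points of finite-scenario subproblems are isolated. In this class the improved bound is optimal for every odd $n$ and $0<s<1$, whenever it does not exceed one. For the same class, the robust constraint qualification is therefore generic when $s<4/(n+1)$, with any finite number of constraints. For odd $n\ge5$ it can fail on an interval of right-hand sides when $s=4/(n+1)$, already for one quadratic constraint with affine uncertainty. The proof combines polynomial partitioning with an entropy inequality across three scales.

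**Key words.** multiobjective program, robust optimization, constraint qualification, Morse–Sard theorem, packing dimension, polynomial partitioning

**AMS subject classifications.** 49J52, 90C29, 90C34, 28A78, 58K05

## 1. Introduction

Robust optimization protects a decision against every realization of the data in a prescribed uncertainty set [5]. Chuong [7] developed multiplier rules and duality for multiobjective programs whose uncertainty sets need have no convex, algebraic or differentiable structure. The Karush–Kuhn–Tucker (KKT) conditions and the strong duality theorem of [7] require a constraint qualification at the solution. Since the solution is unknown, one would like to know that this requirement is typically met. For finitely many smooth constraints, Sard's theorem guarantees it for almost every right-hand side [19]. We study how large an unstructured uncertainty set can be before that guarantee is lost.

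For $b\in\mathbb R^l$, consider the uncertain problem

$$\text{(UP)}\qquad \min_{x\in\mathbb R^n}\big\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid g_i(x,\omega_i)\le b_i,\ i=1,\dots,l\big\},$$

where $u_k\in U_k$ and $\omega_i\in\Omega_i$ range over nonempty compact metric spaces. Its robust counterpart is

$$(\mathrm{RP}_b)\qquad \min_{x\in\mathbb R^n}\big\{F(x)\mid G_i(x)\le b_i,\ i=1,\dots,l\big\},$$

where $F=(F_1,\dots,F_m)$, $F_k(x):=\max_{U_k}f_k(x,\cdot)$ and $G_i(x):=\max_{\Omega_i}g_i(x,\cdot)$. We write $U_k(x)$ and $\Omega_i(x)$ for the sets of maximizers. Gradients are always taken in $x$.

**Definition 1.1.** Let $x$ be feasible for $(\mathrm{RP}_b)$.

(i) The *constraint qualification* (CQ) holds at $x$ if
$$0\notin\operatorname{co}\{\nabla g_i(x,\omega)\mid \omega\in\Omega_i,\ g_i(x,\omega)=b_i,\ i=1,\dots,l\}.$$

(ii) The point $x$ is a *robust KKT point* if there are $\lambda\in\mathbb R^m_+\setminus\{0\}$ and $\mu\in\mathbb R^l_+$, with $\mu_i(G_i(x)-b_i)=0$ for all $i$, such that
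$$0\in\sum_k\lambda_k\operatorname{co}\{\nabla f_k(x,u)\mid u\in U_k(x)\}+\sum_i\mu_i\operatorname{co}\{\nabla g_i(x,\omega)\mid\omega\in\Omega_i(x)\}.$$

These are the smooth finite-dimensional forms of [7, Definitions 3.1 and 3.7], except that only binding constraints enter the CQ. For one constraint, the CQ fails at some feasible point exactly when $b$ is a Clarke critical value of the worst-case function. The question is thus one of Morse–Sard type.

Positive answers are known for semialgebraic data [6], for countable compact uncertainty sets [3, 4], and for compact manifolds on which the data are sufficiently smooth [4, 17, 20]. Arbitrary compact sets behave differently. Ferry [10] found a distance function in $\mathbb R^4$ with an interval of critical values; see [11, 16] for estimates in low dimensions. For an uncertainty set of box dimension $s$, the covering method of Yomdin [20], applied to the $n+1$ scenarios given by Carathéodory's theorem, leads to the bound $(n+1)s$ for the dimension of the critical values. We know of no better published bound for general $n$.

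Our results concern data that are smooth in $x$ and Lipschitz in the parameter, on uncertainty sets of packing dimension $s$.

- The critical values have dimension at most $(n+1)s/3$.
- If the data are analytic in $x$ and finite-scenario stationary points are isolated, the dimension is at most $(n+1)s/4$. Degenerate Hessians are allowed.
- For $0<s<1$, quadratic data in the latter class reach dimension at least $\min\{1,\lceil n/2\rceil s/2\}$. This matches the upper bound for every odd $n$.

For the analytic class and odd $n\ge5$, the exact threshold for genericity of the CQ is therefore $s=4/(n+1)$. For even $n$, and outside that class, our bounds leave a gap; see Remark 4.2.

The gain comes from global maximality. If $p$ scenarios with affinely independent gradients are tied, only $d=n+1-p$ directions remain in which the decision can move. We show that the changes of all $p$ scenarios can be tracked at the cost of tracking $d$ of them. This is related to bounds on overlays of envelopes in computational geometry [1, 13]. We need a version that holds in every dimension and tolerates approximate ties, and we derive it from the polynomial partitioning theorem of Guth and Katz [12].

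Section 2 collects auxiliary results. Section 3 proves the dimension bounds and their sharpness. Section 4 applies them to $(\mathrm{RP}_b)$.

## 2. Preliminaries

We write $\dim_H$ for Hausdorff dimension. The *packing dimension* $\dim_PU$ of a metric space $(U,\rho)$ is the infimum of the numbers $s$ such that $U$ is a countable union of sets, each of which can be covered by $O(r^{-s})$ balls of radius $r$ as $r\downarrow0$. These sets may be taken closed. Countable sets have packing dimension zero.

Shannon entropy and mutual information, in bits, are denoted by $H$ and $I$. The letter $C$ denotes constants that may change from line to line.

**Lemma 2.1** (see [12, Theorem 4.1] and [18, Theorem A.2]). *For $d,k\ge1$ there is $C_1$ with the following property. For every finite $S\subset\mathbb R^d$ and integer $r\ge1$, there is a nonzero polynomial $P$ of degree at most $r$ such that:*

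- *the set $\{P\ne0\}$ has at most $C_1r^d$ connected components, called cells;*
- *each cell contains at most $C_1|S|/r^d$ points of $S$;*
- *the zero set of any nonzero polynomial of degree at most $k$ meets at most $C_1r^{d-1}$ cells.*

The next lemma is a form of the Hölder parametrization of sets of small box dimension; cf. [2].

**Lemma 2.2.** *Suppose a compact metric space $Y$ can be covered by $O(r^{-s_1})$ balls of radius $r$, and let $s>s_1$. Then there is a Borel map from $Y$ to infinite binary strings such that*
$$\rho(u,u')\le C2^{-N/s}\quad\text{whenever the strings of $u,u'$ share their first $N$ bits}.\tag{2.1}$$

*Proof.* Choose $2^{-j}$-nets $Y_j$ with $|Y_j|\le C2^{js_1}$. Attach each point of $Y_{j+1}$ to a point of $Y_j$ within distance $2^{-j}$. Every infinite branch of the resulting forest converges. By König's lemma, every point of $Y$ is the limit of a branch. The limit map is continuous on the compact space of branches, so it has a Borel section.

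Give each vertex of level $j$ the weight $2^{-js}$. The total weight is finite. Order the branches lexicographically, and assign to a branch the total weight $\iota$ of the vertices on it or to its left. If two branches first differ at level $j$, their values of $\iota$ differ by at least $2^{-js}$, and their limits are within $C2^{-j}$. Hence $\rho(u,u')\le C|\iota(u)-\iota(u')|^{1/s}$. Rescale $\iota$ into $[0,1)$ and take binary expansions. ∎

We twice use a standard fact from linear algebra. Let $\{P_a\}$ be a finite family in a $D$-dimensional vector space, and fix an index $a_0$. Then there are at most $D$ differences $q_j=P_{a_j}-P_{a_0}$ such that every member satisfies
$$P_a-P_{a_0}=\sum_j\theta_jq_j,\qquad|\theta_j|\le1.\tag{2.2}$$
To see this, choose among the differences a basis of their span with maximal absolute determinant, and apply Cramer's rule.

The following lemma adapts Yomdin's argument for near-critical values [20].

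**Lemma 2.3.** *For $n,k\ge1$ there is $C$ with the following property. Let $P_a$ be polynomials of degree at most $k$ on $\mathbb R^n$, let $x_a\in\mathbb R^n$, and let $v_a\in\mathbb R$, where $a$ ranges over a finite set. Suppose $\varepsilon>0$ and*
$$\nabla P_a(x_a)=0,\qquad|P_a(x_b)-v_b|\le\varepsilon\quad\text{for all }a,b.$$
*Then the numbers $v_a$ can be covered by $C$ intervals of length $\varepsilon$.*

*Proof.* Choose $q_j$ as in (2.2). All the points $x_a$ belong to
$$Z:=\Big\{x\ \Big|\ \max_j|q_j(x)|\le2\varepsilon,\ \ \nabla P_{a_0}(x)+\sum_j\theta_j\nabla q_j(x)=0\text{ for some }|\theta_j|\le1\Big\}.$$
The sets $Z$ form a semialgebraic family, with $\varepsilon$ and the coefficients as parameters. By definable choice and $C^1$ cell decomposition [8], the set $P_{a_0}(Z)$ is a union of a number of points and open intervals that is bounded in terms of $n,k$. Moreover, on each interval there is a $C^1$ map $\sigma$ into $Z$ such that $P_{a_0}(\sigma(y))=y$ and every $q_j\circ\sigma$ is monotone.

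Differentiation gives $1\le\sum_j|(q_j\circ\sigma)'|$. Each interval therefore has length at most $4D\varepsilon$, where $D$ is the dimension of the space of polynomials. Since $|v_a-P_{a_0}(x_a)|\le\varepsilon$, the conclusion follows. ∎

## 3. Robust critical values

Let $(U,\rho)$ be a nonempty compact metric space and let $\varphi:\mathbb R^n\times U\to\mathbb R$. We call the functions $\varphi(\cdot,u)$ *scenario functions* and use the following assumptions.

**(A1)** Every scenario function is $C^\infty$. Every partial derivative of $\varphi$ in $x$, including $\varphi$ itself, is Lipschitz on $B\times U$ for each bounded $B\subset\mathbb R^n$.

**(A2)** Every scenario function is real analytic. Moreover, suppose the gradients of scenario functions $\varphi_1,\dots,\varphi_p$ at $\bar x$ are affinely independent and have $0$ in the relative interior of their convex hull. Then $\bar x$ is an isolated solution of
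$$\varphi_1(x)-\varphi_1(\bar x)=\dots=\varphi_p(x)-\varphi_p(\bar x),\qquad0\in\operatorname{co}\{\nabla\varphi_1(x),\dots,\nabla\varphi_p(x)\}.\tag{3.1}$$

Assumption (A2) excludes curves of stationary points in finite-scenario subproblems. It imposes no rank condition on Hessians, and it is unaffected by adding constants to scenario functions.

It holds, for example, for analytic strictly concave scenario functions, such as the obstacle constraints $r(u)^2-\|x-c(u)\|^2$. Indeed, let $x\ne\bar x$ solve (3.1). The convex combination that is stationary at $\bar x$ shows that the common increment in (3.1) is negative. The one that is stationary at $x$ shows that it is positive.

Put $V(x):=\max_U\varphi(x,\cdot)$, and let $U(x)$ be the set of maximizers. The set of *robust critical values* is
$$\Sigma:=\big\{V(x)\mid0\in\operatorname{co}\{\nabla\varphi(x,u)\mid u\in U(x)\}\big\}.$$

**Theorem 3.1.** *Let* (A1) *hold.*

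(i) *One has $\dim_H\Sigma\le\frac{n+1}{3}\dim_PU$.*

(ii) *If* (A2) *also holds, then $\dim_H\Sigma\le\frac{n+1}{4}\dim_PU$.*

The proof occupies subsections 3.1–3.3.

### 3.1. Reduction to a compact set of configurations

A *configuration of size $p$* is a triple $a=(x^a,\lambda^a,u^a)$ with the following properties:

- $u^a\in U(x^a)^p$, and the gradients $\nabla\varphi(x^a,u_i^a)$ are affinely independent;
- the numbers $\lambda_i^a$ are positive and sum to one;
- $\sum_i\lambda_i^a\nabla\varphi(x^a,u_i^a)=0$.

Its value is $v(a):=V(x^a)$. By taking a shortest convex combination, we see that every element of $\Sigma$ is the value of a configuration of size $p\le n+1$. For each $p$ the configurations form a $\sigma$-compact set. If $p=n+1$, then $x^a$ is a strict local minimizer of $V$, and there are only countably many such points.

Fix $p\le n$ and put $d:=n+1-p\ge1$. Assume $\dim_PU<\infty$ and fix $s>\dim_PU$. Let $c>0$ be smaller than the Hausdorff dimension of the set of values of configurations of size $p$. We will prove
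$$c\le\min\{ps/2,\ ds\},\qquad\text{and, under (A2),}\qquad c\le(p+d)s/4.\tag{3.2}$$
This suffices, because $\min\{p/2,d\}\le(p+d)/3$.

By countable stability of Hausdorff dimension, there is a compact set $K$ of configurations with $\dim_Hv(K)>c$ on which each $u_i$ ranges over a set satisfying the hypothesis of Lemma 2.2. We refer to the string supplied by that lemma as the *bits of $u_i$*.

Frostman's lemma [14, Theorem 8.8] gives a measure on $v(K)$, which lifts to a probability measure $\nu$ on $K$ satisfying
$$\nu\{a\mid v(a)\in J\}\le C|J|^c\quad\text{for every interval }J.\tag{3.3}$$
To *shrink $K$* means to replace it by a compact subset of positive measure and renormalize $\nu$. This preserves (3.3).

For $a,b\in K$, define the *gaps*
$$\Delta_i(a,b):=V(x^b)-\varphi(x^b,u_i^a)\ge0.$$
The function $\varphi(\cdot,u_i^b)-\varphi(\cdot,u_i^a)$ equals $\Delta_i(a,b)$ at $x^b$ and is nonpositive at $x^a$. Its gradient is $O(\rho(u_i^a,u_i^b))$ on bounded sets. Hence
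$$\Delta_i(a,b)\le C\rho(u_i^a,u_i^b)\,\|x^a-x^b\|.\tag{3.4}$$

Give $U^p$ the maximum metric. Call a map on the product of a Euclidean ball and an open subset of $U^p$ *admissible* if it is $C^\infty$ in the Euclidean variable and all these derivatives are jointly Lipschitz. Under (A2) we also require analyticity in the Euclidean variable. Locally, admissibility is preserved by differentiation, composition and the implicit function theorem.

Shrink $K$ around a point of the support of $\nu$. Choose linear coordinates $x=(z,t)\in\mathbb R^d\times\mathbb R^{p-1}$ in which the $t$-derivative of $(\varphi(x,u_i)-\varphi(x,u_p))_{i<p}$ is invertible at that point. The equations $\varphi(x,u_1)=\dots=\varphi(x,u_p)$ then define an admissible map $t=T(z,u)$, and
$$\|t^b-T(z^b,u^a)\|\le C\max_i\Delta_i(a,b)\qquad(a,b\in K).\tag{3.5}$$
For $p=1$ the variable $t$ is absent. By affine independence and compactness, we also have
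$$\|\lambda^a-\lambda^b\|\le C\big(\|x^a-x^b\|+\rho(u^a,u^b)\big).\tag{3.6}$$

The elimination in the next proof is a parametrized version of Morse's decomposition [15].

**Lemma 3.2.** *After shrinking $K$, for every $k\ge2$ there is $C_k$ such that*
$$|v(a)-v(b)|\le C_k\big(\rho(u^a,u^b)^2+\|x^a-x^b\|^k\big)\qquad(a,b\in K).\tag{3.7}$$
*Under* (A2)*, we may also arrange that*
$$\|x^a-x^b\|\le C\rho(u^a,u^b)\qquad(a,b\in K).\tag{3.8}$$

*Proof.* Put $w=(x,\lambda_1,\dots,\lambda_{p-1})$ and $\Lambda(w,u):=\sum_i\lambda_i\varphi(x,u_i)$, where $\lambda_p=1-\sum_{i<p}\lambda_i$. For $a,b\in K$,
$$\nabla_w\Lambda(w^a,u^a)=0,\qquad\Lambda(w^a,u^a)=v(a),\qquad\Lambda(w^b,u^a)\le v(b).\tag{3.9}$$

Let $e\ge0$ be the least integer such that, after shrinking $K$, one has $w=\Phi(\zeta,u)$ on $K$. Here $\zeta$ consists of $e$ of the coordinates of $w$, and $\Phi$ is an admissible graph map over those coordinates. Such an integer exists, since we can take $\zeta=w$.

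Suppose an admissible function $g(\zeta,u)$ vanishes almost everywhere on $K$. Then so does $\nabla_\zeta g$. Otherwise some partial derivative is nonzero on a set of positive measure. Applying the implicit function theorem at a suitable point of that set eliminates one more coordinate on a set of positive measure, contrary to minimality.

Apply this observation repeatedly to the components of
$$g(\zeta,u):=(\nabla_w\Lambda)(\Phi(\zeta,u),u).$$
After shrinking $K$, all $\zeta$-derivatives of $g$ vanish at $(\zeta^a,u^a)$ for every $a\in K$. For $y:=\Phi(\zeta^b,u^a)$, Taylor's formula and the chain rule give
$$\|\nabla_w\Lambda(y,u^a)\|+|\Lambda(y,u^a)-v(a)|\le C_k\|\zeta^a-\zeta^b\|^k.$$
Also $\|w^b-y\|\le C\rho(u^a,u^b)$. Expanding $\Lambda(\cdot,u^a)$ at $y$ and using (3.9), we obtain
$$v(b)\ge\Lambda(w^b,u^a)\ge v(a)-C_k\big(\|\zeta^a-\zeta^b\|^k+\rho(u^a,u^b)^2\big).$$
Symmetry and (3.6) yield (3.7).

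Under (A2), the analytic function $g(\cdot,u^a)$ vanishes identically. For $\zeta$ near $\zeta^a$, the $x$-component of $\Phi(\zeta,u^a)$ therefore solves (3.1) with $\bar x=x^a$, so it equals $x^a$. Affine independence then determines the multipliers. Since $\Phi$ is injective in $\zeta$, this forces $e=0$. Thus $w=\Phi(u)$ on $K$, which proves (3.8). ∎

### 3.2. Counting changes of the worst-case scenario

Consider a finite set $S$ whose elements carry points $z_a\in\mathbb R^d$ and polynomials $P_a$ on $\mathbb R^d$. A subset of $S$ is an *$\varepsilon$-group* if
$$P_a(z_b)\le P_b(z_b)+\varepsilon$$
for all $a,b$ in it. It is an *$\varepsilon$-clique* if
$$|P_a(z_b)-P_b(z_b)|\le\varepsilon$$
for all $a,b$ in it.

The next lemma reduces the number of cliques by a factor $Q$ in several families at once. The exponent in its cost does not depend on the number of families.

**Lemma 3.3.** *For positive integers $d,k,L$ and $\eta>0$, there is $C$ with the following property. Let $S$ carry points $z_a\in\mathbb R^d$ and $L$ families $\{P_a^\iota\}_{a\in S}$ of polynomials of degree at most $k$. Let $Q\ge1$. For each $\iota$, suppose that $S$ is partitioned into at most $N_\iota\in\mathbb N$ $\varepsilon_\iota$-groups, where $\varepsilon_\iota>0$, and that this partition is refined into at most $QN_\iota$ $\varepsilon_\iota$-cliques.*

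*Then there is $S'\subset S$ with*
$$|S'|\ge C^{-1}Q^{-d-\eta}|S|$$
*such that, for each $\iota$, the set $S'$ is partitioned into at most $N_\iota$ cliques of tolerance $CQ^\eta\varepsilon_\iota$, each contained in one of the given groups.*

*Proof.* Let $D_j$ be the dimension of the space of polynomials of degree at most $j$ on $\mathbb R^d$. Fix a large integer $r$, to be chosen at the end.

Perturb the points so that no nonzero polynomial of degree at most $r$ vanishes at $D_r$ of them. The perturbation can be arbitrarily small, so making it and later undoing it changes all tolerances by at most a constant factor.

We describe one round, writing $S$ for the current set and $n_\iota$ for the current number of cliques. If $|S|<2D_r$, keep a single point and stop. Otherwise apply Lemma 2.1. At least half of the points lie in cells. Call a cell *rich* if it contains at least $|S|/(4C_1r^d)$ points. The rich cells contain at least $|S|/4$ points in total, so there are at least $r^d/(4C_1)$ of them.

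Fix a family, and let $\varepsilon$ be its current tolerance. Call two cliques equivalent if they belong to the same group and have points in exactly the same cells. There are at most $2^{C_1r^d}N_\iota$ equivalence classes.

Consider a class that meets some cell, and let $B$ be the union of its cliques. Choose $q_j=P_{a_j}-P_{a_0}$ as in (2.2) for the family $\{P_a\}_{a\in B}$. Let $\tau$ be a cell met by the class. The clique containing $a_j$ has an element $b$ with $z_b\in\tau$, and
$$P_{a_j}(z_b)\ge P_b(z_b)-\varepsilon\ge P_{a_0}(z_b)-2\varepsilon.$$
Thus $q_j\ge-2\varepsilon$ somewhere in $\tau$. Exchanging $a_j$ and $a_0$ shows that $q_j\le2\varepsilon$ somewhere in $\tau$.

In particular, the polynomials $q_j\pm3\varepsilon$ are nonzero. Their zero sets together meet at most $2D_kC_1r^{d-1}$ cells, which we call exceptional for this class. In every other cell $\tau$ met by the class, connectedness gives $|q_j|<3\varepsilon$ throughout $\tau$ for all $j$. By (2.2), the part of $B$ in $\tau$ is then a single $6D_k\varepsilon$-clique.

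Merge the cliques of each class in its nonexceptional cells, and keep them separate in its exceptional cells. The number of resulting cliques, summed over all cells, is at most
$$2D_kC_1r^{d-1}n_\iota+C_1r^d2^{C_1r^d}N_\iota.$$
By Markov's inequality, some rich cell contains, simultaneously for all $\iota$, at most
$$(C_2/r)n_\iota+C_rN_\iota$$
cliques, where $C_2$ depends only on $d,k,L$. Replace $S$ by its part in this cell. This completes the round.

Take $r\ge2C_2$ and perform $h:=\lceil\log Q/\log(r/C_2)\rceil$ rounds. At most $(1+2C_r)N_\iota$ cliques remain in family $\iota$. The size of $S$ has been divided by at most $2D_r(4C_1r^d)^h$, and the tolerances have been multiplied by at most $(6D_k)^h$. For sufficiently large $r$, these factors are at most $CQ^{d+\eta}$ and $CQ^\eta$.

Finally, for each family in turn, keep only its $N_\iota$ largest cliques. This loses another constant factor. ∎

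Lemma 3.3 works in the $d$ variables $z$, whereas the scenario functions also depend on $t$. By (3.5), the error in eliminating $t$ decreases as the gaps decrease. We therefore alternate between applying the lemma and improving the elimination.

**Proposition 3.4.** *Fix positive integers $A,B,M,k$ and constants $C_0,\eta>0$. Let $Q$ be a sufficiently large integer, and put*
$$q:=Q^{1/s},\qquad\varepsilon:=q^{1-A-B-M}.$$
*Let $E\subset K$ satisfy $\|x^a-x^b\|^{k+1}\le C_0\varepsilon$ for all $a,b\in E$. Suppose each element of $E$ carries $p$ words of length $M$ over an alphabet of size $Q$, with the following properties for all $a,b\in E$ and all $i$.*

(a) *If their $i$th words share the first $j$ letters, where $0\le j\le M$, then*
$$\rho(u_i^a,u_i^b)\le C_0q^{-A-j},\qquad\Delta_i(a,b)\le C_0q^{-B-j}.$$

(b) *If their $i$th words coincide, then $\Delta_i(a,b)\le C_0\varepsilon$.*

*Then $v(E)$ can be covered by at most $Q^{dM+\eta}$ intervals of length $\varepsilon$.*

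*Proof.* We apply Lemma 3.3 with a small parameter $\eta_0>0$. Write $X\lessapprox Y$ for $X\le CQ^{C'\eta_0}Y$, where $C'$ depends only on $M$, and $C$ is independent of $Q$ and $E$.

Let $S\subset E$ be a finite set whose values are pairwise more than $\varepsilon$ apart. It suffices to prove $|S|\lessapprox Q^{dM}$ and then choose $\eta_0$ small.

Put $\varepsilon_h:=q^{-B-h}$ for $0\le h<M$, and $\varepsilon_M:=\varepsilon$. We construct sets $S=S_0\supset\dots\supset S_M$, with $|S|\lessapprox Q^{dj}|S_j|$, that have the following property.

> $(\ast_j)$ For each $i$ and each $h$ with $j\le h\le M$, the set $S_j$ is partitioned into at most $Q^{h-j}$ parts. Within each part, the $i$th words share their first $h-j$ letters and $\Delta_i\lessapprox\varepsilon_h$.

For $j=0$, partition by prefixes of length $h$ and use (a) and (b).

Suppose $(\ast_j)$ holds with $j<M$. Taking $h=j$ shows that all gaps on $S_j$ are $\lessapprox q^{-B-j}$. Choose $a_0\in S_j$ and put $T_0:=T(\cdot,u^{a_0})$. By (3.5),
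$$\|t^b-T_0(z^b)\|\lessapprox q^{-B-j}\qquad(b\in S_j).\tag{3.10}$$
Let $P_a^i$ be the Taylor polynomial of degree $k$, at $z^{a_0}$, of the function $z\mapsto\varphi((z,T_0(z)),u_i^a)$. Its error at the points of $S_j$ is $O(\varepsilon)$.

Let $j<h\le M$, and suppose the $i$th words of $a,b\in S_j$ share their first $h-j-1$ letters. The gradient of $\varphi(\cdot,u_i^b)-\varphi(\cdot,u_i^a)$ is then $O(q^{-A-h+j+1})$. Together with (3.10), this gives
$$\big|P_b^i(z^b)-P_a^i(z^b)-\Delta_i(a,b)\big|\lessapprox q^{1-A-B-h}+\varepsilon\le2\varepsilon_h.\tag{3.11}$$

Consider one family $\{P_a^i\}$ for each pair $(i,h)$ with $h>j$. Since gaps are nonnegative, (3.11) shows that the classes determined by prefixes of length $h-j-1$ are groups of tolerance $\lessapprox\varepsilon_h$. There are at most $Q^{h-j-1}$ of them. The at most $Q^{h-j}$ parts in $(\ast_j)$ refine these groups, and by (3.11) they are cliques of tolerance $\lessapprox\varepsilon_h$.

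Lemma 3.3 gives $S_{j+1}$ with $|S_j|\lessapprox Q^d|S_{j+1}|$. Its cliques lie within the groups, so (3.11) converts their tolerances back into bounds on $\Delta_i$. This proves $(\ast_{j+1})$.

On $S_M$, all gaps are $\lessapprox\varepsilon$. For $a\in S_M$, let $P_a$ now denote the Taylor polynomial of degree $k$, at $x^a$, of $\sum_i\lambda_i^a\varphi(\cdot,u_i^a)$. Then $\nabla P_a(x^a)=0$, and for $a,b\in S_M$,
$$|P_a(x^b)-v(b)|\le\sum_i\lambda_i^a\Delta_i(a,b)+C\varepsilon\lessapprox\varepsilon.$$
Lemma 2.3 and the separation of the values give $|S_M|\lessapprox1$. Hence $|S|\lessapprox Q^{dM}$. ∎

### 3.3. Proof of the dimension bounds

*Proof of Theorem 3.1.* We establish (3.2). By (3.3), any cover of $v(K)$ by intervals of length $\varepsilon$ has at least $C^{-1}\varepsilon^{-c}$ members.

**(i)** Put $Q=2^N$ and $q=Q^{1/s}$. Fix the first $N$ bits of every $u_i$, and fix a cube of side $q^{-2/k}$ containing $x$. By (2.1) and (3.7), the value is then confined to an interval of length $O(q^{-2})$. There are $O(q^{ps+2n/k})$ choices. Letting $N\to\infty$ and then $k\to\infty$ gives $c\le ps/2$.

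Next, read the bits in letters of $N$ bits each, and put $\varepsilon=q^{-M-1}$. Fix the first letter of every $u_i$, and fix a cube of side $\varepsilon^{1/(k+1)}$ containing $x$. Use the next $M$ letters as words. By (2.1) and (3.4), Proposition 3.4 applies with $A=B=1$. Thus $v(K)$ is covered by
$$C\varepsilon^{-n/(k+1)}Q^{p+dM+\eta}$$
intervals of length $\varepsilon$. Letting $N\to\infty$, we obtain
$$c\le\frac n{k+1}+\frac{s(p+dM+\eta)}{M+1}.$$
Letting $k,M\to\infty$ gives $c\le ds$.

**(ii)** Assume (A2), and draw a configuration at random according to $\nu$. Let $\alpha,\beta,\gamma$ be the first, second and third blocks of $N$ bits of $(u_1,\dots,u_p)$. Each of these variables takes at most $2^{pN}$ values. Put
$$R:=2^{-N/s},\qquad J:=\lfloor v/R^4\rfloor,\qquad H_N:=H(\alpha).$$
Then $H(\alpha,\beta)=H_{2N}$ and $H(\alpha,\beta,\gamma)=H_{3N}$.

By (3.3),
$$H(J)\ge4cN/s-O(1).\tag{3.47}$$
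Fixing $\alpha,\beta$ determines $u$ up to distance $O(R^2)$. By (3.7) and (3.8), it determines $v$ up to $O(R^4)$. Therefore
$$H(J\mid\alpha,\beta)=O(1).\tag{3.48}$$

Now fix $\alpha$ and $\gamma$. Let $M$ divide $N$, and put $Q=2^{N/M}$ and $q=Q^{1/s}$, so that $R=q^{-M}$. Split the $i$th component of $\beta$ into a word of $M$ letters. By (3.8), the remaining points $x$ form a set of diameter $O(q^{-M})$.

If two $i$th words share $j$ letters, then (2.1) and (3.4) give
$$\rho(u_i^a,u_i^b)\le Cq^{-M-j},\qquad\Delta_i(a,b)\le Cq^{-2M-j}.$$
If the words coincide, the two scenarios share $3N$ bits, because $\gamma$ is fixed. In that case $\Delta_i(a,b)\le Cq^{-4M}$.

Proposition 3.4 therefore applies with $A=M$, $B=2M$ and $k=3$. It covers the remaining values by $Q^{dM+1}$ intervals of length $qR^4$. So $J$ takes at most $CqQ^{dM+1}$ values. Given $\eta>0$, we can thus fix $M$ so large that
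$$H(J\mid\alpha,\gamma)\le(d+\eta)N\tag{3.49}$$
for all sufficiently large multiples $N$ of $M$.

It remains to account for conditioning on $\gamma$. By (3.48),
$$\begin{aligned}I(J;\gamma\mid\alpha)&=H(\gamma\mid\alpha)-H(\gamma\mid\alpha,J)\\&\le pN-H(\gamma\mid\alpha,\beta,J)\\&\le pN-H(\gamma\mid\alpha,\beta)+H(J\mid\alpha,\beta)\\&=pN-H_{3N}+H_{2N}+O(1).\end{aligned}$$
Since $H(J)\le H(\alpha)+I(J;\gamma\mid\alpha)+H(J\mid\alpha,\gamma)$, inequalities (3.47) and (3.49) imply
$$4cN/s\le(p+d+\eta)N+H_N+H_{2N}-H_{3N}+O(1).\tag{3.50}$$

The three entropy terms cancel on average over scales. Indeed, $\psi(y):=e^{-y}H_{\lfloor e^y\rfloor}$ takes values in $[0,p]$ for $y\ge0$. The integral of
$$\psi(y)+2\psi(y+\ln2)-3\psi(y+\ln3)$$
over any interval of $[0,\infty)$ is therefore bounded independently of the interval. Consequently this expression is less than $\eta$ for arbitrarily large $y$.

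Round $e^y$ to a multiple $N$ of $M$. Since $0\le H_{N+1}-H_N\le p$, we obtain arbitrarily large such $N$ with
$$H_N+H_{2N}-H_{3N}\le2\eta N.$$
Now (3.50) gives $4c/s\le p+d+3\eta$. Letting $\eta\downarrow0$ completes the proof of (3.2). ∎

### 3.4. Sharpness

The following construction adds up independent one-dimensional Cantor examples. It is in the spirit of Ferry's example [10]. The exponent $\lceil n/2\rceil$ also appears in extremal constructions for unions of balls [9].

**Theorem 3.5.** *Let $n\ge1$, $0<s<1$ and $p=\lceil n/2\rceil$. There are a compact set $U\subset\mathbb R^{n+1}$ with $\dim_PU=s$ and a function $\varphi$, concave quadratic in $x$ and affine in $u$, such that* (A1) *and* (A2) *hold and the following is true. If $ps\ge2$, then $\Sigma$ contains an interval. Otherwise $\dim_H\Sigma\ge ps/2$.*

*Proof.* Write $x=(z,t)\in\mathbb R^{n+1-p}\times\mathbb R^{p-1}$, noting that $n+1-p\ge p$. Let $\tau_1,\dots,\tau_p$ be the vertices of a simplex in $\mathbb R^{p-1}$ with barycenter zero.

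Put $\kappa=2^{-1/s}<1/2$. For $\omega\in\{0,1\}^{\mathbb N}$, define
$$\xi(\omega):=\sum_{j\ge1}\omega_j\kappa^j,\qquad\chi(\omega):=\sum_{j\ge1}\omega_j\kappa^{2j}.$$
If two strings first differ at position $j$, their values of $\xi$ differ by at least $\kappa^j(1-2\kappa)/(1-\kappa)$. Their values of $\chi$ differ by at most $\kappa^{2j}/(1-\kappa^2)$. We can therefore choose $\theta>0$ such that
$$\theta2^p|\chi(\omega)-\chi(\omega')|\le|\xi(\omega)-\xi(\omega')|^2\quad\text{for all }\omega,\omega'.\tag{3.51}$$

For $i=1,\dots,p$, take the scenario functions
$$\varphi_{i,\omega}(z,t):=\langle\tau_i,t\rangle+2\xi(\omega)z_i-\xi(\omega)^2+\theta2^{i-1}\chi(\omega)-\|z\|^2/p.$$
Let $U$ be the set of coefficient vectors of their affine parts. By (3.51), it is a union of $p$ bi-Lipschitz copies of the Cantor set $\xi(\{0,1\}^{\mathbb N})$. Hence $\dim_PU=s$, and (A1) holds.

To verify (A2), let $x$ and $\bar x$ solve a system (3.1), with common increment $\delta$. The convex combinations stationary at $\bar x$ and at $x$ give, respectively,
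$$\delta=-\|z-\bar z\|^2/p,\qquad-\delta=-\|z-\bar z\|^2/p.$$
Thus $z=\bar z$ and $\delta=0$. Stationarity in $t$ requires every index $i$ to occur in the system. Hence $\langle\tau_i,t-\bar t\rangle=0$ for all $i$, and $t=\bar t$.

Now choose arbitrary strings $\omega^1,\dots,\omega^p$. Put $z_i=\xi(\omega^i)$ for $i\le p$, and set any remaining coordinate of $z$ to zero. Since
$$2\xi(\omega)z_i-\xi(\omega)^2=z_i^2-(z_i-\xi(\omega))^2,$$
inequality (3.51) shows that $\omega^i$ maximizes $\varphi_{i,\omega}(z,t)$ over $\omega$. Choose $t$ so that these $p$ maxima are equal. The corresponding scenarios are then all active, and the average of their gradients is zero. The resulting critical value is their average value,
$$\frac\theta p\sum_{i=1}^p2^{i-1}\chi(\omega^i)=\frac\theta p\sum_{j\ge1}D_j\kappa^{2j}.$$
Here the digits $D_j=\sum_i2^{i-1}\omega_j^i$ range independently over $\{0,\dots,2^p-1\}$.

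These sums fill an interval if $2^p\kappa^2\ge1$, that is, if $ps\ge2$. Otherwise they form a separated self-similar set of dimension $\log2^p/\log\kappa^{-2}=ps/2$. ∎

**Corollary 3.6.** *Let $n$ be odd and $0<s<1$. Among all data satisfying* (A1) *and* (A2) *with $\dim_PU\le s$, the largest possible value of $\dim_H\Sigma$ is*
$$\min\Big\{1,\frac{(n+1)s}4\Big\}.$$

## 4. Generic robust optimality in multiobjective optimization

We return to $(\mathrm{RP}_b)$. Regard all the functions $f_k(\cdot,u)$ and $g_i(\cdot,\omega)$ as one family of scenario functions, indexed by the disjoint union of the uncertainty sets. Let $s$ be the largest packing dimension of these sets.

**Theorem 4.1.** *Let this family satisfy* (A1)*. Assume either that $s<3/(n+1)$, or that* (A2) *holds and $s<4/(n+1)$. Then, for Lebesgue almost every $b\in\mathbb R^l$:*

(i) *the CQ holds at every feasible point of $(\mathrm{RP}_b)$;*

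(ii) *every local weakly efficient solution of $(\mathrm{RP}_b)$ is a robust KKT point;*

(iii) *the objective vectors $F(x)$ of all robust KKT points form a Lebesgue null subset of $\mathbb R^m$.*

*For odd $n\ge5$ and $s=4/(n+1)$, conclusion* (i) *can fail for every $b$ in an interval, with $l=1$ and a quadratic constraint satisfying* (A1) *and* (A2)*.*

*Proof.* Let $N$ be the set of $b$ for which the CQ fails at some feasible point. The set of corresponding pairs $(x,b)$ is closed, by Carathéodory's theorem and compactness of the uncertainty sets. Hence $N$ is $\sigma$-compact.

Fix $b^0\in\mathbb R^l$ and put $\mathbf1=(1,\dots,1)$. If $b^0+r\mathbf1\in N$, then $r$ is a robust critical value of $\max_i(G_i-b_i^0)$. By Theorem 3.1, these values have Hausdorff dimension less than one. Thus $N$ meets every line parallel to $\mathbf1$ in a null set, and Fubini's theorem proves (i).

Under (A1), the hypotheses of the Fritz John rule [7, Corollary 3.5] hold. If all its objective multipliers vanished, complementarity would contradict the CQ. This proves (ii).

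For (iii), let $N'$ be the set of $(y,b)\in\mathbb R^m\times\mathbb R^l$ such that zero is a robust critical value of
$$x\mapsto\max_{k,i}\{F_k(x)-y_k,\ G_i(x)-b_i\}.$$
The argument for (i) shows that $N'$ is $\sigma$-compact and null. If $x$ is a robust KKT point of $(\mathrm{RP}_b)$, then $(F(x),b)\in N'$. Another application of Fubini's theorem gives (iii).

For the last assertion, use the function of Theorem 3.5 as the constraint, with $p=(n+1)/2$ and $s=2/p<1$. ∎

**Remark 4.2.** The theorem leaves three gaps.

- For even $n\ge6$, the threshold under (A2) lies between $4/(n+1)$ and $4/n$. We have not determined it.
- Without (A2), the lower end of the range is $3/(n+1)$. Assumption (A2) is used only to obtain (3.8), and we do not know whether Theorem 3.1(ii) holds without it.
- We do not determine the optimal finite order of smoothness for uncertainty sets that are manifolds, the setting of [4].

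**Remark 4.3.** The restriction to finite-dimensional decisions cannot simply be dropped. Given $0<s<1$, choose $n$ with $\lceil n/2\rceil s\ge2$, and compose the function of Theorem 3.5 with an orthogonal projection of a Hilbert space onto $\mathbb R^n$. The CQ then fails on an interval of right-hand sides. Hence, in the infinite-dimensional setting of [7], no positive bound on the packing dimension alone makes the CQ generic, even for quadratic data.
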